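# A SHORT PROOF OF THE IDENTIFIABILITY THEOREM FOR SECOND-ORDER MULTIDIMENSIONAL ICA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we give a short proof of the theorem of Lahat, Cardoso and Messer on the identifiability of second-order multidimensional ICA. The theorem says that a matrix built from two irreducible sequences of source covariances is positive-definite unless the sequences are congruent. The original proof whitens both sequences and invokes a refinement of Schur's lemma. We show directly that a null vector of the matrix, once rescaled, supplies the congruence. The argument rests on one matrix identity and the rank–nullity theorem, and uses no whitening, matrix square roots or representation theory. It also gives the condition for global uniqueness of joint block diagonalization.

***Index Terms***— Multidimensional ICA, identifiability, joint block diagonalization, simultaneous congruence

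## 1. INTRODUCTION

In this paper, we revisit the identifiability theorem of Lahat, Cardoso and Messer [1, Theorem 1] for multidimensional ICA of piecewise-stationary sources. We prove it, together with its converse, by elementary linear algebra.

For one-dimensional sources, second-order separation requires that no two sources have proportional covariance sequences [2]. Gutch et al. [3] stated a multidimensional counterpart for whitened data. Lahat et al. [1] obtained the condition for non-whitened covariances. Their proof nevertheless passes through whitening, and its decisive step is a lemma quoted from Murota et al. [4, Lemma A.4]. Extensions to coupled datasets also rely on versions of Schur's lemma [5]. For general real matrices, Cai and Liu [6] characterized uniqueness of joint block diagonalization (JBD) by a rank condition, and Cai and Li [7] simplified the proof. That characterization does not identify the rank condition with non-congruence, which is the main difficulty here.

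Our route avoids whitening. Singularity leads to equations $MB_q=C_qN$, where $B_q$ and $C_q$ are the source covariances. The defect of the desired congruence then factors as

$$C_q-MB_qM^\dagger=C_q(I-NM^\dagger).$$

The last factor does not depend on $q$, and its kernel and range split every $C_q$ into blocks. After a rescaling makes it singular, irreducibility forces it to vanish.

Sec. 2 recalls the model. Sec. 3 states the theorem, whose complete proof is in Appendix B, and derives its consequences. Sec. 4 compares the argument with earlier ones.

## 2. PROBLEM FORMULATION

We use the model of [1]. All matrices are real, $\dagger$ denotes transposition, and $\sharp$ the Moore–Penrose pseudoinverse. The observations are $x(t)=As(t)$, where $A=[A_1,\dots,A_n]$ is invertible of order $m$ and $A_i$ has $m_i$ columns. The $T$ samples fall into $Q$ domains of sizes $n_q>0$. On domain $q$, the covariance of $x(t)$ is

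$$R_X^{(q)}=AR_S^{(q)}A^\dagger,\qquad R_S^{(q)}=\operatorname{diag}\big(R_{S,11}^{(q)},\dots,R_{S,nn}^{(q)}\big),\tag{1}$$

with symmetric positive-definite blocks $R_{S,ii}^{(q)}$ of order $m_i$. Averages over the domains are written $\langle F\rangle=\frac1T\sum_q n_qF_q$.

A sequence $\{F_q\}$ is *JBD-irreducible* if no invertible $W$ makes all $W^\dagger F_qW$ block-diagonal with a common partition into two non-empty blocks. Each sequence $\{R_{S,ii}^{(q)}\}_q$ is assumed to have this property.

Fix $i\ne j$, and abbreviate

$$B_q=R_{S,ii}^{(q)},\qquad C_q=R_{S,jj}^{(q)}.$$

In the small-error analysis of [1, Sec. 2], the separation errors between components $i$ and $j$ solve a linear system with matrix

$$\mathcal H=\begin{bmatrix}\langle (A_jCA_j^\dagger)\otimes(A_iBA_i^\dagger)^\sharp\rangle&\mathcal T\\ \mathcal T&\langle (A_iBA_i^\dagger)\otimes(A_jCA_j^\dagger)^\sharp\rangle\end{bmatrix},\tag{2}$$

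where $\mathcal T$ is the commutation matrix (Appendix A). Identifiability in the sense of [1] means that $\mathcal H$ is invertible for every pair $i\neq j$.

## 3. INVERTIBILITY OF $\mathcal H$

We first remove the mixing matrix by showing that $\mathcal H$ has the same nullity as

$$\mathcal R=\begin{bmatrix}\langle C\otimes B^{-1}\rangle&I\\ I&\langle C^{-1}\otimes B\rangle\end{bmatrix}.\tag{3}$$

By Appendix A, $[\operatorname{vec}U;\operatorname{vec}V^\dagger]$ is a null vector of $\mathcal H$ exactly when

$$\begin{aligned}V&=-A_i^{\sharp\dagger}\,\langle B^{-1}(A_i^\sharp UA_j)\,C\rangle\,A_j^\dagger,\\ U&=-A_i\,\langle B\,(A_i^\dagger VA_j^{\sharp\dagger})\,C^{-1}\rangle\,A_j^\sharp.\end{aligned}\tag{4}$$

Every solution therefore has the form $U=A_iXA_j^\sharp$, $V=A_i^{\sharp\dagger}YA_j^\dagger$, with unique $m_i\times m_j$ matrices $X,Y$. For matrices of this form, (4) is equivalent to

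$$\langle B^{-1}XC\rangle+Y=0,\qquad X+\langle BYC^{-1}\rangle=0,$$

that is, to $\mathcal R[\operatorname{vec}X;\operatorname{vec}Y]=0$. Hence $\mathcal H$ is invertible if and only if $\mathcal R$ is.

The following theorem decides when this happens. It contains [1, Theorem 1], which is stated for $Q>2$. Its proof, in Appendix B, is independent of the rest of this section.

**Theorem 1.** *Let $\{B_q\}_{q=1}^Q$ and $\{C_q\}_{q=1}^Q$, $Q\ge1$, be JBD-irreducible sequences of symmetric positive-definite matrices of orders $m_i$ and $m_j$. Then $\mathcal R$ is positive-semidefinite, and the following are equivalent.*

*(a) $\mathcal R$ is not positive-definite.*

*(b) There are $m_j\times m_i$ matrices $M,N$, not both zero, with*

$$MB_q=C_qN\quad\forall q.\tag{5}$$

*(c) The sequences are congruent: $m_i=m_j$, and there is an invertible $M$ with*

$$C_q=MB_qM^\dagger\quad\forall q.\tag{6}$$

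The invertibility of $\mathcal H$ expresses local identifiability. The known global statement (cf. [3, 6]) follows from the same theorem. Call the JBD (1) *unique* if every factorization $R_X^{(q)}=\tilde A\tilde R_S^{(q)}\tilde A^\dagger$ of the same kind, with irreducible blocks of any number and sizes, yields the same subspaces $\operatorname{Span}(A_i)$ up to order.

**Corollary 1.** *The JBD (1) is unique if and only if no two of the sequences $\{R_{S,ii}^{(q)}\}_q$ are congruent.*

*Proof.* Given a second factorization, let $G=\tilde A^{-1}A$. Then $GR_S^{(q)}=\tilde R_S^{(q)}G^{-\dagger}$, or blockwise,

$$G_{ki}R_{S,ii}^{(q)}=\tilde R_{S,kk}^{(q)}(G^{-\dagger})_{ki}\quad\forall q.$$

This has the form (5), so $G_{ki}\ne0$ implies that the $k$th new sequence is congruent to the $i$th original one.

Suppose that no two original sequences are congruent. Then each block row of the invertible matrix $G$ has exactly one non-zero block, which is square. Each block column contains at least one of these blocks. It cannot contain two, since $2m_i$ rows would then be supported on $m_i$ columns. Thus $A=\tilde AG$ matches the column blocks of $A$ and $\tilde A$ bijectively, with equal spans.

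For the converse we use the example of [1, Sec. 4]. If (6) holds, replace $A_i,A_j$ by $(A_i\pm A_jM)/\sqrt2$, and both covariance blocks by $B_q$. This preserves every $R_X^{(q)}$ and changes the subspaces. ∎

## 4. DISCUSSION

The proof in [1, Appendix B] reaches (5) through a square-root factorization and whitens both sequences to merge $M$ and $N$ into one intertwining matrix. It then quotes [4, Lemma A.4] to make that matrix a multiple of an orthogonal one, and finally undoes the whitening. The usual proof of the quoted lemma requires Schur's lemma and an eigenspace argument for the Gram matrix of the intertwiner.

Appendix B retains equation (5), which is [1, Eq. (25)]. Everything after it, including the proof of the quoted lemma, is replaced by a rescaling and one kernel–range argument. Irreducibility is used once, and only for the sequence of larger order (either one if the orders agree). In addition, the substitution in (4) replaces the construction and verification of $\mathcal H^{-1}$ in [1, Sec. 3].

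Two underlying ideas are not new. Choosing a scalar to make a matrix singular, and then concluding from irreducibility that the matrix is zero, is Schur's classical device; see [5, Sec. 2]. That block decompositions are governed by the matrices $E$ for which every $C_qE$ is symmetric is shown in [6, Lemma 2.3] through spectral decompositions, and in [8, Theorem 2.8] through idempotents. The simplification comes from the choice $E=I-NM^\dagger$. It is available without normalization, and $E=0$ is already the desired conclusion.

Finally, our irreducibility hypothesis is the one used in the proof in [1], namely orthogonal irreducibility after whitening. Indeed, our definition is invariant under congruence. If $\langle C\rangle=I$ and $W_1^\dagger C_qW_2=0$ for all $q$, averaging gives $W_1^\dagger W_2=0$, so a splitting matrix $[W_1,W_2]$ can be chosen orthogonal.

Orthogonal irreducibility *before* whitening would not suffice. As a counter-example, take

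$$B_q=1,\qquad C_q=\begin{bmatrix}1+q&q\\ q&q\end{bmatrix},\qquad q=1,2,3.$$

The $C_q$ do not commute, so no orthogonal matrix splits them. Yet (5) holds with $M=[1,0]^\dagger$ and $N=[1,-1]^\dagger$.

## A. KRONECKER PRODUCT AND PSEUDOINVERSE IDENTITIES

We collect the standard facts used in the paper. The operator $\operatorname{vec}$ stacks columns, and $\mathcal T\operatorname{vec}U=\operatorname{vec}U^\dagger$ for $m\times m$ matrices $U$. Whenever the expressions are defined,

$$(F\otimes G)\operatorname{vec}X=\operatorname{vec}(GXF^\dagger),\qquad (F\otimes G)^{-1}=F^{-1}\otimes G^{-1}.\tag{7}$$

A Kronecker product of symmetric positive-definite matrices is symmetric positive-definite.

Pseudoinverses are needed only for the reduction from $\mathcal H$ to $\mathcal R$. If $L$ has full column rank and $F$ is invertible, then $L^\sharp L=I$ and $(LFL^\dagger)^\sharp=L^{\sharp\dagger}F^{-1}L^\sharp$.

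## B. INVERTIBILITY OF $\mathcal R$

We prove Theorem 1.

**(a) ⇔ (b).** Let $K_q=C_q\otimes B_q^{-1}$, which is positive-definite. Write an arbitrary vector as $z=[x;-y]$, with $x=\operatorname{vec}N^\dagger$ and $y=\operatorname{vec}M^\dagger$. Completing the square gives

$$z^\dagger\mathcal Rz=\big\langle (Kx-y)^\dagger K^{-1}(Kx-y)\big\rangle\ge0.$$

Equality holds exactly when $K_qx=y$ for all $q$. By (7), this reads $B_q^{-1}N^\dagger C_q=M^\dagger$, which is (5).

**(c) ⇒ (b).** Take $N=M^{-\dagger}$.

**(b) ⇒ (c).** Transposing (5) exchanges the roles of the two sequences, so we may assume $m_j\ge m_i$. Also $M\ne0$, since otherwise (5) gives $N=0$.

The smallest eigenvalue of $C_1-t^2MB_1M^\dagger$ is positive at $t=0$ and negative for large $t$, so it vanishes at some $t>0$. Replace $(M,N)$ by $(tM,tN)$, which preserves (5), and put $E=I-NM^\dagger$. By (5),

$$C_qE=C_q-MB_qM^\dagger\quad\forall q.\tag{8}$$

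Thus every $C_qE$ is symmetric, and the case $q=1$ shows that $E$ is singular.

For $u\in\ker E$ and any $v$, symmetry gives

$$u^\dagger C_q(Ev)=v^\dagger C_q(Eu)=0\quad\forall q.\tag{9}$$

In particular, a vector $u$ in both the kernel and the range of $E$ satisfies $u^\dagger C_1u=0$, and so is zero. By rank–nullity, a basis of the kernel followed by a basis of the range forms an invertible matrix $W$. By (9), every $W^\dagger C_qW$ is block-diagonal for this partition. The kernel is non-zero, so irreducibility forces the range to be zero.

Hence $E=0$, and (8) becomes (6). Moreover, $NM^\dagger=I$ shows that the $m_j\times m_i$ matrix $M$ has rank $m_j$. Since $m_j\ge m_i$, it is square and invertible. ∎

## C. REFERENCES

[1] D. Lahat, J.-F. Cardoso, and H. Messer, "Identifiability of second-order multidimensional ICA," in *Proc. EUSIPCO*, 2012.

[2] A. Belouchrani, K. Abed-Meraim, J.-F. Cardoso, and E. Moulines, "A blind source separation technique using second-order statistics," *IEEE Trans. Signal Process.*, vol. 45, no. 2, pp. 434–444, 1997.

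[3] H. W. Gutch, T. Maehara, and F. J. Theis, "Second order subspace analysis and simple decompositions," in *Latent Variable Analysis and Signal Separation*, vol. 6365 of *LNCS*, pp. 370–377, Springer, 2010.

[4] K. Murota, Y. Kanno, M. Kojima, and S. Kojima, "A numerical algorithm for block-diagonal decomposition of matrix ∗-algebras with application to semidefinite programming," *Japan J. Indust. Appl. Math.*, vol. 27, no. 1, pp. 125–160, 2010.

[5] D. Lahat, C. Jutten, and H. Shapiro, "Schur's lemma for coupled reducibility and coupled normality," arXiv:1811.08467, 2018.

[6] Y. Cai and C. Liu, "An algebraic approach to nonorthogonal general joint block diagonalization," *SIAM J. Matrix Anal. Appl.*, vol. 38, no. 1, pp. 50–71, 2017.

[7] Y. Cai and P. Li, "Identification of matrix joint block diagonalization," arXiv:2011.01111, 2020.

[8] L. Fang, H.-L. Huang, and J. Huang, "Simultaneous block diagonalization of a set of symmetric matrices via congruence," arXiv:2503.01166, 2025.
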